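# Occasional Replication in Cloud Systems: A Quadratic Capacity Law and a Square-Root Latency Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When service times are log-concave, running several copies of a job wastes server time, and the usual advice is to stop replicating in heavy traffic. We ask what happens if only some jobs are replicated. In our model, Poisson jobs go to a random number of uniformly chosen first-come first-served servers, and the first copy to finish cancels the others. For any service time with finite variance, we find the leading term of the capacity change caused by replicating a small fraction $p$ of the jobs. It is proportional to $p^2$ and depends on the service times only through their first two moments. As a consequence, a suitable vanishing fraction of replicated jobs divides the heavy-traffic latency of random assignment to $n$ servers by $n$. We then let $n\to\infty$ at fixed load $\rho$ and optimize the distribution of the number of copies. For independent, log-concave, non-exponential service times with coefficient of variation $C_v$, the best mean of the limiting latency is asymptotic to $\kappa\,\mathbb E[X]\sqrt{(1-C_v^4)/(1-\rho)}$ as $\rho\to1$. Here $\kappa$ is a universal constant between $1.376$ and $1.474$. A fixed cap on the number of copies costs an additional logarithmic factor, which we determine with its constant.

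## 1. INTRODUCTION

### 1.1 Motivation

A replicated job can escape a long queue, but its losing copies use time that other jobs need. Joshi, Soljanin and Wornell [1] study this trade-off through the computing cost of a job, which depends on the relative start times of its copies. They compare systems in which every job is forked to $r$ servers. For log-concave service times, they find that $r=1$ is best in heavy traffic.

The number of copies need not be the same for all jobs. What lies between $r=1$ and $r=2$? If a fraction $p$ of the jobs is replicated, one might expect the waste to be proportional to $p$. It is in fact proportional to $p^2$. Replicated jobs pull the queues together with a force of order $p$, so workloads differ by amounts of order $1/p$. A second copy runs only if its queue is within one service time of the first copy's queue, and this has probability of order $p$.

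Load balancing is therefore a first-order effect, while waste is a second-order effect. We make this precise and use it to find the best amount of replication in heavy traffic.

### 1.2 Organization of this Work

Section 2 defines the model, Section 3 reviews earlier work, and Section 4 collects the tools. Sections 5–7 present the results listed in Table 1, and Section 8 concludes. Longer proofs are in Appendices A and B.

*Table 1. Main results, with $\mathbb E[X]=1$, $\delta=1-\rho\to0$ and $\sigma=\mathbb E[X^2]/2$. The constants $\theta$ and $\chi$ are defined in (1) and (4).*

| Quantity | Service times | No replication | Occasional replication |
|---|---|---|---|
| Capacity, $p\to0$ (Section 5) | finite variance | $n$ | $n(1-\theta\chi p^2+o(p^2))$ |
| Latency, fixed $n$, $\delta\ll p\ll\sqrt\delta$ (Section 6) | finite variance | $\sigma/\delta$ | $\sigma/(n\delta)$ |
| Best latency, $n\to\infty$ first (Section 7) | i.i.d., log-concave, non-exponential | $\sigma/\delta$ | $\kappa\sqrt{(1-C_v^4)/\delta}$ |

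## 2. SYSTEM MODEL

### 2.1 Forking to a Random Number of Servers

**Definition 1** ($(n,R,1)$ partial-fork-join system). Jobs arrive at $n$ identical first-come first-served servers as a Poisson process of rate $\lambda$. Each job independently draws a copy of a bounded random integer $R\geq1$, and is forked to that many distinct servers chosen uniformly at random. When one of its tasks finishes, the others are canceled immediately.

We write $q_r=\Pr(R=r)$ and $p=\Pr(R\ge2)$. A constant $R$ gives the $(n,r,1)$ system of [1] with uniform random forking.

Each task has a service time $X>0$ with distribution $F$, tail $\bar F$ and $\mathbb E[X^2]<\infty$. Different jobs are independent. In Sections 5 and 6, the service times $X_1,\dots,X_r$ of one job need only be exchangeable, so identical copies are allowed. In Section 7 they are independent.

We choose the time unit so that $\mathbb E[X]=1$, and put

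$$\rho=\frac\lambda n,\qquad \delta=1-\rho,\qquad \sigma=\frac{\mathbb E[X^2]}2,\qquad \theta=\frac{2\,\mathbb E[X_1X_2]}{\mathbb E[X^2]}-1. \tag{1}$$

For independent copies, $\theta=(1-\sigma)/\sigma=(1-C_v^2)/(1+C_v^2)$, where $C_v$ is the coefficient of variation of $X$. For identical copies, $\theta=1$. We call $X$ *log-concave* if $\log\bar F$ is concave on $[0,\infty)$.

### 2.2 Latency and Cost Metrics

The *latency* $T$ is the stationary time between the arrival and the completion of a job. The *cost* $C$ is the total server time spent on it. The *capacity* $\lambda_{\max}$ is the supremum of the arrival rates at which the system is stable.

## 3. PREVIOUS WORK AND MAIN CONTRIBUTIONS

### 3.1 Related Previous Work

***The Cost of Redundancy:*** For new-better-than-used service times, replication cannot increase capacity [2, 3, 4]. In the log-concave case, [1, Theorem 3] bounds the expected cost between $\mathbb E[X]$ and $r\mathbb E[X_{1:r}]$, where $X_{1:r}$ is the minimum of $r$ service times. Capacity under uniform forking is known for independent exponential copies [5] and, asymptotically, for scaled Bernoulli ones [6]. Mendelson [7] gives a general lower bound. The survey [8] lists the stability condition for general service times as open.

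***Large Systems:*** Hellemans, Bodas and Van Houdt [9] derive mean-field equations for redundancy with general service times. Stolyar [10] proves the mean-field limit for increasing hazard rates, at all loads below a threshold that is not explicit. Zubeldia [11] randomizes the number of replicas between adjacent integers in a model with random slowdowns. For a fixed mixture of least-work-left policies with exponential jobs, Hellemans and Van Houdt [12] show that the mean wait is asymptotic to $\log(1/\delta)/(\mathbb E[R]-1)$. No work is wasted in that model, so more choices always help.

***A Little Load Balancing:*** It is known that a small share of flexible jobs has a large effect on balance [13]. Banerjee, Budhiraja and Estevez [14] and Atar and Ichiba [15] obtain rank-based diffusion limits when this share vanishes in heavy traffic. The picture of workloads spread over a range $1/p$ comes from this literature. In these models, too, flexibility consumes no capacity.

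### 3.2 Main Contributions

The new element here is the amount of work that occasional replication wastes.

- We find the leading term of the capacity change for every finite-variance service time, uniformly in $n$. Its sign is decided by second moments.
- We find the heavy-traffic latency for fixed $n$ when $\delta\ll p=O(\sqrt\delta)$, including the effect of the waste.
- For large systems with independent, log-concave, non-exponential service times, we find the optimal heavy-traffic latency over all distributions of $R$, with and without a cap on $R$.

## 4. PRELIMINARY CONCEPTS

### 4.1 Workloads and Known Results

The workload $w_i$ of server $i$ is the time at which it would become idle if arrivals stopped, measured from now. It falls at unit rate while positive. A job forked to a set $A$ has latency $S=\min_{j\in A}(w_j+X_j)$, and changes the workloads by

$$w_i\longmapsto\max(w_i,S),\qquad i\in A. \tag{2}$$

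This map is monotone and commutes with adding a constant to all coordinates. We write $W$ for the stationary workload vector, which is exchangeable, and put $\pi_0=\Pr(W_1=0)$. We use three published results.

**Fact 1.** For fixed $n$, the system is stable for $\lambda<\lambda_{\max}$, and $\pi_0\to0$ as $\lambda\uparrow\lambda_{\max}$ [10, Theorem 5.1]. Moreover $\mathbb E[W_1]<\infty$ for $\lambda<\lambda_{\max}$, because (2) defines a monotone-separable network with finite second moments [16].

**Fact 2** [10, Theorem 5.4]. Fix the law of $R$, and let service times be i.i.d. and log-concave, that is, of increasing hazard rate. There is a threshold $\bar\rho>0$ with the following properties. For $\rho<\bar\rho$, as $n\to\infty$, the stationary workloads of any fixed set of servers converge in law to i.i.d. variables with a proper distribution $G$. Also, $G(0)\to0$ as $\rho\uparrow\bar\rho$.

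**Fact 3** (Choquet–Deny [17]). Let $\mu$ be a measure on $\mathbb R^d$ with uniformly bounded mass on unit balls. If $\mu=\mu*\zeta$ for a probability measure $\zeta$, then $\mu$ is invariant under translation by every point in the support of $\zeta$.

We also use *rate conservation*: a function of the stationary process whose increments are integrable has mean drift zero.

### 4.2 Cost and Relative Start Times

Let $\bar c(w)$ be the expected cost of a job forked to $r\geq 2$ servers with workloads $w=(w_1,\dots,w_r)$. Let $\Gamma$ and $\Gamma'$ be the distances from the smallest of these workloads to the second and third smallest, with $\Gamma'=\infty$ if $r=2$. Define

$$h(t)=\mathbb E\,(X-|t|)^+,\qquad e(t)=2\,\mathbb E\min\{(X_1-|t|)^+,X_2\}-h(t).$$

Two copies that start a time $t$ apart have expected cost $1+e(t)$. Note that $|e|\le h\le 1$.

**Lemma 1** (Excess cost). *We have*

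$$|\bar c-1|\le r\,h(\Gamma),\qquad |\bar c-1-e(\Gamma)|\le r\,h(\Gamma'),\qquad \int_{\mathbb R}e=\theta\int_{\mathbb R}h. \tag{3}$$

*Proof.* Let $X_1$ be the service time of the earliest copy. Adding all the later copies changes the running time at each server by at most $(X_1-\Gamma)^+$. Adding the third and later copies changes it by at most $(X_1-\Gamma')^+$. This gives the two inequalities.

Next, $\int_0^\infty\min\{(x-t)^+,y\}\,dt=[x^2-((x-y)^+)^2]/2$, whose symmetrization in $x$ and $y$ is $xy/2$. Hence $\int_0^\infty e=\mathbb E[X_1X_2]-\sigma$, while $\int_0^\infty h=\sigma$. ∎

**Lemma 2** (Log-concave service). *Suppose the copies are i.i.d., log-concave and non-exponential. Then $\theta_0:=2\mathbb E[X_{1:2}]-1>0$ and $\bar c-1\ge\theta_0h(\Gamma)$. In particular, $\theta>0$.*

*Proof.* As in [4], $\Pr(C>z)=\prod_i\bar F(y_i)$, where $y_i$ is the service received by copy $i$ when the total service received is $z$. Deleting all but the two earliest copies replaces $y$ by a vector that majorizes it. By concavity of $\log\bar F$, this cannot increase the product. So $\bar c-1\ge e(\Gamma)$.

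The function $h(t)=\int_t^\infty\bar F$ is log-concave on $[0,\infty)$ with $h(0)=1$, so $h(t+x)\le h(t)h(x)$. For $t\ge0$ this gives

$$e(t)=h(t)-2\mathbb Eh(t+X)\ge h(t)\,(1-2\mathbb Eh(X))=\theta_0h(t).$$

Finally, $\theta_0=\int_0^\infty[\bar F(x/2)^2-\bar F(x)]\,dx$. The integrand is nonnegative, and it vanishes almost everywhere only if $\log \bar F$ is linear. ∎

## 5. THE CAPACITY COST OF OCCASIONAL REPLICATION

In this section and the next, $R=r$ with probability $p$ and $R=1$ otherwise, for a fixed $r\geq2$. The least loaded of $r$ random servers has rank $l$ with probability $u_l=\binom{n-l}{r-1}/\binom nr$. Put

$$\chi=\chi_{n,r}=n\sum_{l=1}^nu_l^2-1>0. \tag{4}$$

For example, $\chi_{n,2}=\frac{n+1}{3(n-1)}$ and $\chi_{r,r}=r-1$, and $\chi_{n,r}\to\frac{(r-1)^2}{2r-1}$ as $n\to\infty$.

**Theorem 1** (Quadratic law). *For exchangeable service times with finite variance, as $p\to0$ and uniformly in $n\ge r$,*

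$$\lambda_{\max}=n\left(1-\theta\,\chi_{n,r}\,p^2+o(p^2)\right).$$

The proof is in Appendix A. Its idea is that $\Gamma$ is spread almost evenly near zero, so only the integral of $e$ matters. By (3), we can then replace $e$ by $\theta h$. The mean of $h(\Gamma)$ can be read off from the drift of the smallest of $r$ workloads.

As a check, take $n=r=2$ and $X\equiv1$. In the saturated system, $|w_1-w_2|$ is a birth-death chain that is at zero with probability $p$. So $\lambda_{\max}=2/(1+p^2)$ exactly.

**Corollary 1.** *With independent copies, replicating a sufficiently small fraction of the jobs raises capacity if $C_v>1$ and lowers it if $C_v<1$.*

This criterion can disagree with the one for replicating every job. The distribution $\mathrm{Pareto}(1,2.2)$ used in [1] has $2\mathbb E[X_{1:2}]>\mathbb E[X]$ but $\theta\approx-0.39$. On two servers, replicating all jobs loses capacity, while replicating a few gains it.

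## 6. LATENCY WITH A FIXED NUMBER OF SERVERS

**Theorem 2.** *Fix $n\ge r$, and let service times be exchangeable with finite variance. Suppose that $\delta\downarrow0$, $p/\delta\to\infty$ and $p^2/\delta\to\gamma\in[0,\infty)$. If $\theta\chi\gamma<1$, then the system is eventually stable and*

$$\delta\,\mathbb E[T]\longrightarrow\frac{\sigma}{n\,(1-\theta\chi\gamma)}.$$

*If $\theta\chi\gamma>1$, it is eventually unstable.*

The proof is in Appendix A. Without replication, the Pollaczek–Khinchine formula gives $\delta\mathbb E[T]\to\sigma$. Thus any $p$ with $\delta\ll p\ll\sqrt\delta$ gains a factor of $n$, even if the copies are identical. The limit $\sigma/n$ is also that of the $M/G/n$ queue [18], which [1] obtains by forking every job to all servers and canceling early.

**Remark 1.** This is consistent with [1, Lemma 4]. Under the hypotheses of Lemma 2, any fixed small $p$ loses capacity, so it is worse than $p=0$ at loads close enough to one. The gain comes from letting $p$ decrease with the spare capacity.

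## 7. OPTIMAL REPLICATION IN LARGE SYSTEMS

In this section the service times are i.i.d., log-concave and non-exponential, and $R$ is any bounded random integer.

### 7.1 The Best Achievable Latency

By Fact 2, for $\rho<\bar\rho$ the latency converges in distribution as $n\to\infty$. Let $\mathcal T(\rho,R)$ be the mean of the limit. For $\rho\ge\bar\rho$ the latency tends to infinity in probability (see Appendix B.1), and we put $\mathcal T=\infty$. Define

$$\mathcal T^*(\rho)=\inf_R\mathcal T(\rho,R),\qquad \mathcal T^*_m(\rho)=\inf_{R\le m}\mathcal T(\rho,R).$$

For summable weights $a_2,a_3,\ldots\ge0$, let

$$\beta(u)=\sum_{r\ge2}a_r\left[1-u-(1-u)^r\right],\qquad I(\beta)=\int_0^1\frac{1-u}{\beta(u)}\,du,\qquad J(\beta)=\int_0^1\beta'(u)^2\,du .$$

Expanding the square gives

$$J(\beta)=\sum_{r,s\geq2}a_ra_s\frac{(r-1)(s-1)}{r+s-1}. \tag{5}$$

Roughly speaking, the choice $q_r=a_r\sqrt\delta$ wastes a share $\theta J$ of the spare capacity and has latency $\sigma I/\sqrt\delta$. The product $I\sqrt J$ does not change when the weights are rescaled. Define

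$$\kappa=\tfrac12\inf_{a\ne0}I(\beta)\sqrt{J(\beta)},$$

which does not depend on $F$.

**Theorem 3** (Square-root law). *For i.i.d., log-concave, non-exponential service times, as $\rho\uparrow1$,*

$$\mathcal T^*(\rho)\sim\kappa\,\sqrt{\frac{1-C_v^4}{1-\rho}}.$$

*If $-z_1=-2.3381\ldots$ is the first zero of the Airy function, then*

$$1.376<2\left(\frac{z_1}3\right)^{3/2}\le\kappa\le\frac{25}{12\sqrt2}<1.474 .$$

A system may limit the number of copies of a job. The next result replaces the heavy-traffic recommendation $r=1$ of [1, Lemma 5] when $R$ may be random.

**Theorem 4** (At most $m$ copies). *Under the same assumptions, for fixed $m\ge2$ and $\rho\uparrow1$,*

$$\mathcal T_m^*(\rho)\sim\frac14\sqrt{\frac{1-C_v^4}{(2m-1)(1-\rho)}}\;\log\frac1{1-\rho}.$$

Both theorems are proved in Appendix B. Among the policies of Definition 1, every fixed cap is therefore suboptimal by an unbounded factor.

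### 7.2 Choosing the Number of Copies

The proofs give explicit strategies. Fix a margin $\eta\in(0,1)$.

*With a cap $m$*, send each job to $m$ servers with probability

$$p=\frac{1-\eta}{m-1}\sqrt{\frac{(2m-1)\,\delta}{\theta}},$$

and to one server otherwise. This is asymptotically within a factor $1/(1-\eta)$ of $\mathcal T_m^*$.

*Without a cap*, use the weights of the Sibuya distribution [19]:

$$q_r=(1-\eta)\sqrt{\frac{8\delta}{\theta}}\;\left|\binom{3/4}{r}\right|,\qquad 2\le r\le\delta^{-1/8}.$$

This is asymptotically within a factor $1.071/(1-\eta)$ of $\mathcal T^*$. Both strategies need only the load and the first two moments of $X$.

## 8. CONCLUDING REMARKS

Occasional replication balances the queues at a capacity cost that is quadratic in the replicated fraction. For log-concave, non-exponential service times in a large system, the right fraction in heavy traffic is of order $\sqrt{1-\rho}$. With a heavy-tailed number of copies, the latency is then of order $(1-\rho)^{-1/2}$ rather than $(1-\rho)^{-1}$.

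Our results concern jobs that need one finished task, and servers sampled uniformly. Theorems 3 and 4 concern the mean of the limiting distribution, with $n\to\infty$ taken before $\rho\to1$. The joint limit, coded jobs, and the exact value of $\kappa$ remain open.

## APPENDIX A. PROOFS FOR FINITE SYSTEMS

Here $R\in\{1,r\}$, and $Z$ denotes the sum of the service times of a job's copies.

A *test function* is a function of $w_1,\dots,w_r$ that is Lipschitz for the $\ell^1$ norm and is unchanged when a constant is added to all coordinates. The jump part of the generator is $\mathcal L=\rho(1-p)\mathcal L_0+\rho p\mathcal L_1$. Here $\mathcal L_0\varphi$ is the sum over $i$ of the mean change in $\varphi$ when $X$ is added to $w_i$. The term $\mathcal L_1\varphi$ is $n$ times the mean change caused by a replicated job.

For a 1-Lipschitz test function, $|\mathcal L_1\varphi|\le r^2$. Between arrivals, such a function changes only while one of the first $r$ servers is idle. Rate conservation for $\varphi$ and for the total workload gives

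$$|\mathbb E\mathcal L\varphi(W)|\le r\pi_0,\qquad 1-\pi_0=\rho\left(1+p\,\mathbb E[\bar c(W_1,\dots,W_r)-1]\right). \tag{6}$$

Consider a sequence of systems with $p\to0$, $\rho\to1$ and arbitrary $n\geq r$. Call a sequence of exchangeable laws $Q$ on $\mathbb R^n$ *balanced* if $\mathbb E_Q\mathcal L\varphi=o(p)$, uniformly over 1-Lipschitz test functions.

**Lemma 3.** *If $Q$ is balanced, then $\mathbb E_Q[\bar c-1]=\theta\chi_{n,r}\,p+o(p)$.*

*Proof. Step 1: pairs are rarely close.* Let $D=w_2-w_1$ and $\varphi=|D-x|$. Then $\mathcal L_0\varphi=2h(D-x)$, so

$$2\rho(1-p)\,\mathbb E_Qh(D-x)\le\rho pr^2+|\mathbb E_Q\mathcal L\varphi|. \tag{7}$$

Since $h(t)\ge1-|t|$, it follows that

$$\sup_xQ(|D-x|\le L)=O(p(1+L))\quad\text{uniformly in }L. \tag{8}$$

Now let $\varphi$ be a bounded test function that vanishes for $|D|>L$. A replicated job changes $\varphi$ only if its servers meet $\{1,\dots,r\}$ and $|D|\le L+Z$. The first event has probability at most $r^2/n$. By (8), $\mathbb E_Q\mathcal L_1\varphi=O(p)$, and balance gives

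$$\mathbb E_Q\mathcal L_0\varphi=o(p). \tag{9}$$

*Step 2: triples are negligible.* Let $r\ge3$, and let $\mu_p$ be $1/p$ times the law of $(w_2-w_1,w_3-w_1)$. By (8), these measures have uniformly bounded mass on vertical strips of unit width. Let $\mu$ be a vague subsequential limit.

Apply (9) to smooth, compactly supported functions of the two differences, and use bounded convergence in the jump size. This gives $\mu=\mu*\zeta$, where $\zeta$ is the equal mixture of the laws of $(X,0)$, $(0,X)$ and $(-X,-X)$. By Fact 3, $\mu$ is invariant under a nonzero vertical translation. Its mass on each strip is finite, so $\mu=0$.

Thus three given coordinates lie within a fixed distance of each other with probability $o(p)$. By (8), the tails of the monotone integrable function $h$ are uniformly negligible. Hence

$$\mathbb E_Qh\big((\Gamma'-1)^+\big)=o(p). \tag{10}$$

*Step 3: the smallest gap is evenly spread.* Put

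$$\xi(w)=\min\Big\{1,\big(\min_{3\le l\le r}w_l-w_1\big)^+\Big\},$$

with $\xi=1$ if $r=2$. Define measures $\nu_p$ by $\nu_p(f)=\mathbb E_Q[f(D)\xi]/p$, and let $\nu$ be a vague subsequential limit.

Apply (9) to $f(D)\xi$, with $f$ smooth and compactly supported. For a jump of fixed size, the term caused by a change in $\xi$ vanishes unless three coordinates are within a bounded distance. Its mean is therefore $o(p)$ by Step 2. It is also $O(p)$ uniformly in the jump size, by (8). Bounded convergence shows that $\nu$ is invariant under convolution with the law of $\pm X$, where the sign is fair.

By Fact 3, either $\nu$ is a multiple of Lebesgue measure, or $F$ is supported on a lattice $d\mathbb Z$ and $\nu$ is $d$-periodic. In the lattice case, $e$ and $h$ are continuous and linear between lattice points. So $\sum_je(x+jd)=d^{-1}\int e$ for every $x$, and likewise for $h$. In both cases, (3) gives $\nu(e)=\theta\nu(h)$. The tails are controlled by (8), so $\nu_p(e)-\theta\nu_p(h)\to0$.

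For $f\in\{e,h\}$, sum $f(D)\xi$ over the $r(r-1)$ ordered pairs that can play the roles of coordinates 1 and 2. The sum is $2f(\Gamma)+O(h((\Gamma'-1)^+))$. By exchangeability, (3) and (10),

$$\mathbb E_Q[\bar c-1]=\mathbb E_Qe(\Gamma)+o(p)=\theta\,\mathbb E_Qh(\Gamma)+o(p). \tag{11}$$

*Step 4: the value of $\mathbb E_Qh(\Gamma)$.* Take $\varphi=\min_{i\le r}w_i-\frac1r\sum_{i\le r}w_i$. Then $\mathcal L_0\varphi=\mathbb E\min(X,\Gamma)-1=-h(\Gamma)$.

To compute $\mathbb E_Q\mathcal L_1\varphi$, consider a job whose server set $A$ meets $\{1,\dots,r\}$. Suppose that all workloads in $A\cup\{1,\dots,r\}$ differ pairwise by more than $Z$. Then only the least loaded server in $A$ receives work, it receives a full service time, and the order of these workloads is unchanged. By (8), the remaining cases contribute $O(\mathbb E[Z\min\{1,p(1+Z)\}])=o(1)$.

Break ties at random. The sets $A$ and $\{1,\dots,r\}$ then occupy independent uniform sets of ranks. They have the same least loaded server with probability $\sum_lu_l^2$. The least loaded server of $A$ lies in $\{1,\dots,r\}$ with probability $r/n$. Hence $\mathbb E_Q\mathcal L_1\varphi=\chi+o(1)$.

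Balance now gives $\mathbb E_Qh(\Gamma)=\chi p+o(p)$, and (11) completes the proof. ∎

**Proof of Theorem 1.** Take any sequence $(n,p)$ with $p\to0$. Since $|\bar c-1|\le r$, the identity in (6) shows that $\lambda_{\max}$ is finite for small $p$. By Fact 1, choose $\lambda\in((1-p^3)\lambda_{\max},\lambda_{\max})$ with $\pi_0\le p^3$. By (6), $\rho\to1$ and the stationary laws are balanced. Lemma 3 and (6) give $\rho=1-\theta\chi p^2+o(p^2)$. ∎

**Proof of Theorem 2.** The stability claims follow from Theorem 1. Assume $\theta\chi\gamma<1$. Let $V=\sum_iW_i$, let $M$ be the number of idle servers, and put $W^\perp=W-(V/n)\mathbf 1$ and $Y=\|W^\perp\|_2$. By Fact 1, rate conservation applies to the quadratic functions used below.

*Step 1: idleness.* By (3), (6) and (7), $\pi_0\le\delta+O(p(p+\pi_0))$. So $\pi_0=O(\delta)=o(p)$, and the stationary laws are balanced.

*Step 2: the workloads stay together.* Let $d_i(w)$ be the mean work that a replicated job adds to server $i$. If $w_i\le w_j$, then $d_i\ge d_j$. For server sets containing both $i$ and $j$, this follows directly from (2). For sets containing exactly one of them, it follows by exchanging $i$ and $j$.

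If $i$ is least loaded and $j$ is most loaded, a job sent to both adds at least $\min(X_{1:r},w_j-w_i)$ more work to $i$ than to $j$. Hence, for some $c>0$,

$$\langle W^\perp,d\rangle=\frac1n\sum_{i<j}(d_i-d_j)(W_i-W_j)\le-c\,Y\min(1,Y).$$

An unreplicated job adds the same mean work to every server, so it contributes nothing to this inner product.

For $L\ge0$, let $\psi=\frac12((Y-L/p)^+)^2$. Its gradient $(1-L/(pY))^+W^\perp$ is 1-Lipschitz. Between arrivals, $\psi$ changes at rate $-(1-L/(pY))^+MV/n$.

For $L=0$, rate conservation gives $\mathbb E[Y]=O(1/p)$. For $L>0$, note that $V/n\le Y$ whenever $M\geq1$. Rate conservation then gives

$$\frac{\mathbb E[MV]}n\le\frac Lp\,\mathbb E[M]+\frac\lambda2\,\mathbb E[Z^2;\,Y+Z>L/p]\le O(L\delta/p)+O(1/L)+o(1),$$

where we used Markov's inequality and the independence of $Z$ and $Y$. Letting $\delta\to0$ and then $L\to\infty$ shows that $\mathbb E[MV]\to0$.

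*Step 3: weighting by the total workload.* Let $\varphi$ be a 1-Lipschitz test function with $\varphi(0)=0$, so that $|\varphi(W)|\le\sqrt n\,Y$. Rate conservation for $V\varphi$ gives

$$\mathbb E[V\mathcal L\varphi]=-\mathbb E\big[\varphi\cdot(\lambda\mathbb E[C\mid W]-n+M)\big]+O(\mathbb E[MV])+O(1).$$

Here $\lambda\mathbb E[C\mid W]-n=O(p)$ and $Y\le V$. By Step 2, the right side is $O(1)$.

Let $Q$ have density proportional to $V+1/\delta$ with respect to the stationary law. By (6) and Step 1, $\mathbb E_Q\mathcal L\varphi=O(\delta)$, so $Q$ is balanced. Applying Lemma 3 to both laws gives

$$\mathbb E[V(\bar c-1)]=\theta\chi p\,\mathbb E[V]+o(p)\,(\mathbb E[V]+1/\delta). \tag{12}$$

*Step 4: the mean.* Rate conservation for $V^2/2$ reads

$$n\delta\,\mathbb E[V]-n\rho p\,\mathbb E[V(\bar c-1)]=\mathbb E[MV]+\tfrac12n\rho\,\mathbb E[C^2].$$

The right side tends to $n\sigma$. By (12), $\delta\mathbb E[V]\to\sigma/(1-\theta\chi\gamma)$. Finally,

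$$(1-p)(\mathbb E[W_1]+1)\le\mathbb E[T]\le\mathbb E[W_1]+1, \tag{13}$$

and $\mathbb E[W_1]=\mathbb E[V]/n$. ∎

## APPENDIX B. PROOFS FOR LARGE SYSTEMS

### B.1 An Exact Identity

Fix $\rho<\bar\rho$, and let $G$ be as in Fact 2. Let $F_1$ be the distribution with density $\bar F$, and let $F_2$ be the distribution with density $\bar F_1/\sigma$. Both $\bar F$ and $\bar F_1$ are log-concave, hence submultiplicative, so $F\le F_1\le F_2$.

Let $K$, $H$ and $H_2$ be the convolutions of $G$ with $F$, $F_1$ and $F_2$. Put $U=G-H$ and $N=H-K$. Then

$$K\le H\le H_2\le G,\qquad H'=G-K=\bar F*dG,\qquad \sigma H_2'=U=\bar F_1*dG. \tag{14}$$

Define

$$B(u)=\sum_rq_r[1-u-(1-u)^r],\qquad b=B'.$$

The function $B$ is concave, vanishes at $0$ and $1$, and satisfies $0\le B\le p$.

Apply rate conservation to $\min(w_1,x)$, and let $n\to\infty$. In the limit, a job with $r$ copies, one of them at server 1, has $\Pr(W_1\le y<S)=(G-K)(y)\,(1-K(y))^{r-1}$. This gives the level-crossing equation (compare [9])

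$$G(x)=G(0)+\rho\int_0^x(1+b(K))\,dH. \tag{15}$$

In particular, $G(x)\le G(0)e^{\rho\mathbb E[R]x}$, which tends to zero as $\rho\uparrow\bar\rho$. Workloads are monotone in the arrival rate, so this justifies setting $\mathcal T=\infty$ for $\rho\ge\bar\rho$. The bounds (13) also hold for $\mathcal T$, with $W_1\sim G$.

Define the nondecreasing function

$$\Omega(x)=\int_0^x[b(K)-b(H)]\,dH,$$

and write $\Omega_\infty=\Omega(\infty)$. Since $\int_0^xb(H)\,dH=B(H(x))$, equation (15) gives

$$\delta=G(0)+\rho\,\Omega_\infty,\qquad U=\rho B(H)+G(0)+\rho\,\Omega-\delta H. \tag{16}$$

Thus $|U-\rho B(H)|\le\delta$. The quantity $\Omega_\infty$ is the mean excess cost of a job. Indeed, $\Omega_\infty=\sum_rq_r\omega_r$, where

$$\omega_r=\int r(1-K)^{r-1}\,dH-1=\mathbb E[\bar c(W_1,\dots,W_r)]-1.$$

Because $\bar F_1\ge1/2$ on $[0,1/2]$, the $G$-mass of $(y-\frac12,y]$ is at most $2U(y)$. Summing over such intervals gives

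$$N(x)\le H'(x)=O\Big(\sup_{y\le x}U(y)\Big). \tag{17}$$

### B.2 The Waste

**Lemma 4** (Compactness). *Along any sequence of policies with $\rho<\bar\rho$ and $\delta\to0$, for each $L\ge2$,*

$$\limsup\frac{\Pr(R\ge L)}{\sqrt\delta}\le\sqrt{\frac{384}{\theta_0(L-1)}}.$$

*Proof.* Write $t_r=\Pr(R\ge r)$. For $r\geq2$, Lemma 2 gives

$$\omega_r\ge\theta_0\,\mathbb Eh(\Gamma)=\theta_0\int r\left[(1-H)^{r-1}-(1-G)^{r-1}\right]dH.$$

Restrict the integral to $H\in[\frac1{4r},\frac1{2r}]$. On this set, $B(H)\ge t_r/12$ and $(1-H)^{r-1}\ge1/2$. Also $1-G\le(1-H)(1-U)$. By (16),

$$\omega_r\ge\frac{\theta_0}8\left(1-e^{-(r-1)(\rho t_r/12-\delta)^+}\right).$$

The values $r\ge L$ with $t_r\ge t_L/2$ have total probability at least $t_L/2$. Therefore

$$\delta\ge\rho\,\Omega_\infty\ge\frac{\rho\,\theta_0t_L}{16}\left(1-e^{-(L-1)(\rho t_L/24-\delta)^+}\right).$$

This forces $t_L\to0$. Expanding the exponential proves the claim. ∎

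**Lemma 5** (Waste). *Consider a sequence of systems with $\rho<\bar\rho$, and let $\varepsilon\to0$.*

*(a) Suppose that $\delta=o(\varepsilon)$, and that $(q_r/\varepsilon)_{r\ge2}\to a$ in $\ell^1$. Then $\liminf\Omega_\infty/\varepsilon^2\ge\theta J(\beta)$.*

*(b) Suppose that $a_r=O(r^{-7/4})$, that $q_r=\varepsilon a_r\mathbf 1\{r\le\varepsilon^{-1/4}\}$ for $r\geq2$, and that $\delta=O(\varepsilon^{7/4})$. Then $\Omega_\infty/\varepsilon^2\to\theta J(\beta)$.*

*Proof.* (a) We have $B/\varepsilon\to\beta$ uniformly. The derivatives converge locally uniformly on $(0,1)$, because these functions are power series in $1-u$. By (16), $U=O(\varepsilon)$ uniformly. So $G$ has mass $O(\varepsilon)$ on every unit interval, and $H'$ and $N$ are $O(\varepsilon)$.

Fix $u\in(0,1)$ and choose $x_u$ with $H(x_u)=u$. Then $x_u\to\infty$. On intervals of bounded length around $x_u$, we have $K\to u$ and hence $b(K)\to0$.

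Let $\nu$ be a vague subsequential limit of the measures $dG(x_u+\cdot)/\varepsilon$. By (14) and (15), $\nu=\nu*F_1$. The support of $F_1$ contains an interval, so Fact 3 shows that $\nu$ has a constant density $g$. By (14),

$$H'(x_u)/\varepsilon\to g,\qquad U(x_u)/\varepsilon\to\sigma g.$$

By (16), $\sigma g=\beta(u)$. Since $N=H'-U$, we conclude that

$$N(x_u)/\varepsilon\to(1-\sigma)g=\theta\beta(u).$$

Now

$$\frac{\Omega_\infty}{\varepsilon^2}=\int_0^1\frac{b(u-N(x_u))-b(u)}{\varepsilon^2}\,du. \tag{18}$$

The integrand is nonnegative and tends to $-\theta\beta''(u)\beta(u)$. Integration by parts gives

$$-\int_v^1\beta''\beta=\beta(v)\beta'(v)+\int_v^1\beta'^2,$$

and $\beta(v)\beta'(v)\ge0$ for small $v$. Fatou's lemma proves (a).

(b) The decay of $a_r$ gives $\beta(u)=O(u^{3/4})$, $\beta'(u)=O(u^{-1/4})$ and $\beta''(u)=O(u^{-5/4})$. Moreover $B\le\varepsilon\beta$ and $|b'|\le\varepsilon|\beta''|$. The cutoff gives

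$$b(0)-b(1)=O(\varepsilon^{3/4}),\qquad \|b''\|_\infty=O(\varepsilon^{1/4}). \tag{19}$$

By Taylor's formula, the integrand of (18) is $|b'(u)|N(x_u)/\varepsilon^2+o(1)$, uniformly in $u$. By (16) and (17), $N(x_u)=O(\varepsilon u^{3/4}+\delta)$.

The contribution of the term $\delta$ to the integral is $O(\delta\,(b(0)-b(1))/\varepsilon^2)=o(1)$. The rest is dominated by a multiple of $u^{-1/2}$. So the limit is $-\theta\int_0^1\beta''\beta$. This equals $\theta J(\beta)$, because $\beta\beta'\to0$ at the origin. ∎

### B.3 Lower Bounds on Latency

From now on, $\varepsilon=\sqrt\delta$. Take any sequence of policies with finite $\mathcal T$ and $\delta\to0$. By Lemma 4, $p=O(\varepsilon)$, and along a subsequence $(q_r/\varepsilon)_{r\geq2}$ converges in $\ell^1$ to some $a$. Lemma 5(a) and (16) give

$$\theta J(\beta)\le1. \tag{20}$$

The distribution $F_2$ has finite mean, so (13) gives

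$$\mathcal T\ge(1-p)\int_0^\infty(1-H_2)\,dx-O(1).$$

*Without a cap.* We have $0\le H_2-H\le U=O(\varepsilon)$. By (16), for every $\eta>0$ we eventually have

$$\sigma H_2'=U\le\varepsilon(\beta(H_2)+\eta).$$

Substitute $v=H_2(x)$ in the integral, and let $\eta\downarrow0$. This gives $\liminf\varepsilon\mathcal T\ge\sigma I(\beta)$, which is infinite if $a=0$. Note that $\sigma\sqrt\theta=\frac12\sqrt{1-C_v^4}$. By (20), for $a\neq0$,

$$\sigma I\ge\sigma\sqrt\theta\,I\sqrt J\ge\kappa\sqrt{1-C_v^4}.$$

This is the lower bound in Theorem 3.

*With a cap $m$.* By (5), $J(\beta)\ge\beta'(0)^2/(2m-1)$. So (20) gives $\beta'(0)\le A_m:=\sqrt{(2m-1)/\theta}$. By concavity of $B$, for every $A>A_m$ we eventually have

$$\sigma H_2'\le b(0)H+\delta\le A\varepsilon H_2+\varepsilon^2.$$

The same substitution gives $\mathcal T\ge(\sigma-o(1))\log(1/\varepsilon)/(A\varepsilon)$. Letting $A\downarrow A_m$ proves the lower bound in Theorem 4.

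### B.4 Upper Bounds on Latency

Fix $a\ne0$ with $a_r=O(r^{-7/4})$ and $\theta J(\beta)<1$. Use the policy of Lemma 5(b).

*Step 1: the load is below the threshold.* Suppose that $\bar\rho\le\rho$ along a subsequence. By Fact 2, choose $\rho'<\bar\rho$ at which $G(0)\le\varepsilon^3$. Then $\delta'=1-\rho'>\varepsilon^2$.

At load $\rho'$, equations (16)–(19) give

$$\Omega_\infty\le(b(0)-b(1))\sup N=O\big(\varepsilon^{3/4}(\varepsilon+\delta')\big).$$

By (16), $\delta'=O(\varepsilon^{7/4})$, so Lemma 5(b) applies. It gives $\delta'\le(\theta J+o(1))\varepsilon^2$, a contradiction.

Hence $\rho<\bar\rho$ eventually. At load $\rho$, Lemma 5(b) and (16) show that $G(0)\ge2c\delta$ for some constant $c>0$.

*Step 2: a differential inequality.* By concavity, $B(u)$ is at least a positive constant times $\varepsilon\min(u,1-u)$. Where $H\le1/2$, equation (16) therefore gives

$$U\ge(1-o(1))B(H)+2c\delta.$$

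Where $H>1/2$, we use $N=O(\varepsilon)$ and the bound $|b'|=O(\varepsilon)$ on $[\frac14,1]$. They give $\Omega_\infty-\Omega=O(\varepsilon^2(1-H))$, so (16) yields $U\ge(1-o(1))B(H)$.

Also, $|B(H)-B(H_2)|\le\|b\|_\infty U=o(1)\,U$. Hence, uniformly in $x$,

$$\sigma H_2'\ge(1-o(1))\left(B(H_2)+c\delta\,\mathbf 1\{H_2\le\tfrac12\}\right).$$

Substituting $v=H_2(x)$ and using (13),

$$\mathcal T\le1+(\sigma+o(1))\int_0^1\frac{(1-v)\,dv}{B(v)+c\delta\,\mathbf 1\{v\le1/2\}}. \tag{21}$$

*Step 3: with a cap.* Put all the weight on $r=m$, with $(m-1)a_m=A<A_m$. Then $\theta J<1$ by (5), and eventually $B=\varepsilon\beta$. The integral in (21) is asymptotic to $\log(1/\varepsilon)/(A\varepsilon)$. Letting $A\uparrow A_m$ completes the proof of Theorem 4.

*Step 4: without a cap.* Suppose that $a_r$ is also bounded below by a positive multiple of $r^{-7/4}$. Let $v_0=4\varepsilon^{1/4}$. For $v\ge v_0$, the terms with $2/v\le r\le4/v$ give

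$$B(v)\ge c'\varepsilon v^{3/4}(1-v)$$

for some $c'>0$. By dominated convergence, $\varepsilon$ times the integral in (21) over $[v_0,1]$ tends to $I(\beta)$.

On $[0,v_0]$, concavity gives $B(v)\ge vB(v_0)/v_0$. So $\varepsilon$ times the remaining part of the integral is $O(v_0^{1/4}\log(1/\varepsilon))=o(1)$. Thus

$$\limsup\varepsilon\mathcal T\le\sigma I(\beta).$$

Rescaling $a$ so that $\theta J\uparrow1$ turns the right side into $\frac12\sqrt{1-C_v^4}\;I\sqrt J$.

It remains to check that such weights approach the infimum defining $\kappa$. Given any $a$ with $I$ and $J$ finite, consider

$$a_r\mathbf 1\{r\le L\}+\eta r^{-7/4}.$$

By (5) and the triangle inequality, its value of $\sqrt J$ is at most $\sqrt{J(\beta)}+O(\eta)$. By dominated convergence, its value of $I$ has a limit of at most $I(\beta)$ as $L\to\infty$. Letting $\eta\downarrow0$ proves the asymptotic formula in Theorem 3.

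### B.5 Bounds on the Constant

The weights $a_r=|\binom{3/4}r|$ are of exact order $r^{-7/4}$ and give $\beta(u)=u^{3/4}-u$. Direct integration gives $J=1/8$. The substitution $u=z^4$ gives $I=4(1+\frac12+\frac13+\frac14)=25/3$. Hence $\kappa\le25/(12\sqrt2)$.

For the lower bound, take any $\beta$ with $I$ and $J$ finite. The map $y(u)=\int_0^udv/\beta(v)$ takes $[0,1)$ onto $[0,\infty)$. Define $\psi$ by $\psi(y(u))=\sqrt{\beta(u)}$. Then

$$\psi(0)=0,\qquad\int_0^\infty\psi^2\,dy=1,\qquad\int_0^\infty y\,\psi^2\,dy=I,\qquad\int_0^\infty\psi'^2\,dy=\frac J4 .$$

For $s>0$, the lowest Dirichlet eigenvalue of $-d^2/dy^2+s^3y$ on the half-line is $s^2z_1$ [20]. Therefore $J/4+s^3I\ge s^2z_1$. Choosing $s^3=J/(2I)$ gives $I\sqrt J\ge4(z_1/3)^{3/2}$. This completes the proof of Theorem 3. ∎
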